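# A Universal Miner for Event Streams with Finitely Many Trace Variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream miner sees the events of many cases interleaved, and often cannot afford an entry for each open case. We determine, up to polynomial factors, what such a miner can learn and what it should store. We assume a fixed finite set of possible traces whose ends can be recognized, at most $N$ cases, and at most $n$ cases open at once. Constants depend on the set of traces.

We give a single one-pass summary of $O(s^9\log^3N)$ bits. With an arbitrarily small constant increase in error, it solves every task on the log that some randomized miner with $s\ge\log N$ bits solves for all such interleavings. We also classify all functions of the set of observed traces. Those determined by the integer lattice spanned by the traces' activity counts need $O(\log^3N)$ bits, and all others need $\Omega(\sqrt n)$. In a stationary model with Poisson arrivals and geometric delays, the same lattice decides whether a miner with polylogarithmic memory can notice a new trace after one occurrence or needs about $n$ of them.

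## 1 Introduction

Process discovery builds a model from the traces of an event log. In a stream the traces are not given: the miner must connect the events of a case using whatever it has kept. Burattin, Sperduti and van der Aalst [5] introduced this problem as *Streaming Process Discovery* and raised two questions.

1. How little can a miner store, and what should it store?
2. How well can it cope with a process that changes?

Their error bounds require a case queue at least as large as the number of simultaneously open cases. We call this number the *overlap*, and we study miners with much less memory than that.

We answer the first question for all mining tasks at once, under three assumptions:

- Traces come from a fixed finite set, which bounds the number of loop iterations.
- The end of a case can be recognized.
- The miner must be correct for every interleaving of overlap at most $n$.

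It then suffices to store activity counters, the same counters for random samples of cases, a few trace suffixes, and a sampled case table. From this summary we generate a synthetic stream, on which every small miner gives an answer that is valid for the real log (Theorem 1). This covers exact discovery, approximate discovery and conformance checking, with or without promises about the log.

We also determine, up to a polynomial, the memory needed to separate any two logs (Theorem 2), and we classify all miners that ignore frequencies (Theorem 3). For the second question we treat one kind of drift, the appearance of a new trace, in a randomly interleaved stationary stream (Theorem 4).

The main work is to show that a small miner misses everything the summary misses. We lay out any integer relation among traces on a hypercube, so that noticing it becomes a multiparty disjointness problem. A one-way argument then hides the prefix that precedes a rare activity. Finally, an erasure argument extends these bounds to streams far longer than their overlap.

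Later work in process mining has developed the architecture of [5] for other discovery algorithms [17]; see the survey [4]. We know of no result there that compares one summary with all possible miners.

In data streaming, Li, Nguyen and Woodruff [12] showed that algorithms for very long streams with deletions can be replaced by linear sketches. Kallaugher and Price [10] showed that this can fail on restricted streams. Our streams have no deletions, and our tasks depend on the order of events, which a linear sketch of event counts cannot see. Nearly optimal sketches are also known for families of frequency statistics, including symmetric norms [2] and sums of a function of the frequencies [3].

The closest earlier work is that of Ghazi, Kamath and Sudan [6], sharpened by Guan, Huang, Yao and Ye [8]. They characterize, up to a polynomial, the two-party communication complexity of permutation-invariant functions of two bit strings. We follow their plan of comparing pairs of inputs through disjointness and indexing. Ordered traces and bounded overlap have no counterpart there, and two parties do not suffice for our lower bounds. We rely on a multiparty discrepancy theorem of Sherstov [15] and on his directional-derivative method [16].

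Section 2 gives the definitions, Section 3 the miner, and Section 4 the results. Section 5 concludes. Appendices A–D contain the longer proofs.

## 2 Basic concepts

Fix a finite set $A$ of activities and a finite set $V$ of nonempty words over $A$, called *variants*. No variant is a proper prefix of another. This holds, for example, when every case ends with a closing activity. Constants may depend on $V$ and on an error parameter $\gamma>0$. Logarithms are binary, and $\|\cdot\|$ is the $\ell_1$ norm.

**Definition 1 (Log and stream).** A *log* is a vector $W\in\mathbb N^V$ with $\|W\|\le N$. An *event* is a pair $(c,a)$ of a case identifier $c\in\{1,\dots,4N\}$ and an activity $a$. A *stream of $W$* is a sequence of events in which exactly $W(x)$ cases have trace $x$, for each $x\in V$, and no other case occurs. A case is *open* from its first event to its last. An *$n$-stream*, where $1\le n\le N$, never has more than $n$ open cases.

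**Definition 2 (Miner).** An *$s$-bit miner*, with $s\ge\log N$, reads a sequence of events once, keeps one of $2^s$ states, and gives an output at the end. It has free access to its position in the sequence and to a random string that is independent of the input. Its running time is unrestricted.

The *Parikh vector* $\vec w\in\mathbb Z^A$ counts the activities of a word $w$. The *activity totals* of $W$ are $\sum_xW(x)\vec x$. For $F\subseteq V$, let $A(F)$ be the set of activities occurring in $F$. Let $\Lambda(F)$ be the *lattice* of integer combinations of the vectors $\vec x$ with $x\in F$.

**Definition 3 (Class).** Write $w=uv$, where $u$ is the longest prefix over $A(F)$. The *$F$-class* of $w$ is the pair $(\vec u+\Lambda(F),\,v)$. The class of the empty word $\varepsilon$ is *trivial*. The vector $W/F$ lists the number of cases of $W$ in each nontrivial $F$-class.

Three facts follow directly. A word is in the trivial class exactly when $\vec w\in\Lambda(F)$. The class of $w$ determines $\vec w$ modulo $\Lambda(F)$. Classes become coarser as $F$ grows, and the $\emptyset$-classes are single words.

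One should think of $F$ as the frequent behavior. For $F=\{abz\}$, the trace $baz$ is in the trivial class and $az$ is not. The traces $cabz$ and $cbaz$ are in different classes, since a miner can follow a case after seeing the rare activity $c$. The traces $abcz$ and $bacz$ are in the same class, since there $c$ comes too late.

**Definition 4 (Closeness).** For $0<\delta\le1/2$, a log $W'$ is *$\delta$-close* to $W$ if

- (i) they have the same activity totals;
- (ii) $\|W'/F-W/F\|\le\delta\,\|W/F\|$ for every $F\subseteq V$;
- (iii) $|W'(x)-W(x)|\le\lfloor\delta n\rfloor\sqrt{1+W(x)/n}$ for every $x\in V$.

## 3 A Universal Miner for Streams

### 3.1 What is stored

Besides the activity totals, the miner keeps *cells* and a *case table*.

A cell watches a random sample of case identifiers and counts the activities of these cases. For each activity $a$, it also records the first sampled case to execute $a$, called the *witness* for $a$, and the suffix of that case from $a$ onwards. Sampling at geometric rates and following an item after selecting it are standard devices [9, 1].

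Put $\beta=\delta/(32|V|)$ and $J=\lceil\log(4N/\beta)\rceil$. For each rate $\rho\in\{1,2^{-1},\dots,2^{-J}\}$ there are $B=O(\beta^{-3}\log N)$ independent cells. Each cell samples identifiers with probability $\rho$, pairwise independently.

Put $\tau=\lceil108|V|/(\gamma\delta^2)\rceil$. The table's sampling rate $\rho_0$ is $1$ if $n\le\tau$, and otherwise the least power of two that is at least $\tau/n$. The table has $k_0=O(\tau+\log N)$ entries, and its sample is $k_0$-wise independent. The algorithm gives up if the table overflows.

> **Algorithm 1: Universal Miner.** For each event $(c,a)$:
>
> 1. Increment the total of $a$.
> 2. In each cell that samples $c$:
>    - increment the counter of $a$;
>    - if $a$ has no witness, make $c$ its witness, with an empty suffix;
>    - append $a$ to every suffix whose witness is $c$.
> 3. If the table samples $c$, append $a$ to the entry of $c$, creating the entry if needed. If the entry is now a variant $x$, increment $\mathrm{count}(x)$ and delete the entry.

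Samples are specified by random polynomials over the field with $2^J$ elements. We may assume $\delta\ge1/N$, since otherwise the whole stream can be stored within the bound below. A cell then takes $O(\log N)$ bits, and the total memory is $O(\delta^{-3}\log^3N)$ bits.

### 3.2 Reconstructing a log

A cell can be read relative to any $F\subseteq V$. Let $v$ be its longest suffix stored for an activity outside $A(F)$, or $\varepsilon$ if there is none. If $p$ is its vector of counters, the cell *reports* $(p-\vec v+\Lambda(F),\,v)$.

Call a log $W$ *consistent* with the summary if the following hold.

1. It has the recorded activity totals.
2. For each $F$, each nontrivial $F$-class $\kappa$ of a variant, and each rate with $\rho\|W/F\|\le\beta$, the fraction of cells of rate $\rho$ that report $\kappa$ is within $2\beta^2$ of $\rho\,(W/F)(\kappa)$.
3. For every $x$, we have $\mathrm{count}(x)=W(x)$ if $n\le\tau$, and otherwise $|\mathrm{count}(x)/\rho_0-W(x)|\le(\delta/6)\sqrt{nW(x)}$.

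The *reconstructed log* $\widehat W$ is any consistent log. For fixed $V$, it can be found in polynomial time by trying all logs.

**Proposition 1.** *On every $n$-stream, with probability at least $1-\gamma$ the table does not overflow and the true log is consistent. Any two consistent logs are $\delta$-close to each other.*

The proof is in Appendix A. The next proposition, proved in Appendices B and C, says that a small miner cannot separate close logs.

**Proposition 2.** *There is a constant $c_0>0$ with the following property. Put $\delta=c_0/s^3$. Every log $W$ has a distribution $\mu_W$ on its $n$-streams such that, for every $W'$ that is $\delta$-close to $W$, there is a distribution on the $n$-streams of $W'$ that no $s$-bit miner distinguishes from $\mu_W$ with advantage more than $\gamma$.*

Here *advantage* means the total variation distance between the miner's outputs. The distribution $\mu_W$ is explicit, and it depends neither on $W'$ nor on the miner.

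## 4 Results

### 4.1 One summary for all tasks

**Theorem 1 (Universality).** *Fix $V$ and $\gamma>0$. For all $n\le N$ and $s\ge\log N$, Algorithm 1 with a suitable $\delta=\Theta(s^{-3})$ uses $O(s^9\log^3N)$ bits, and from its final memory one can generate a random stream $\widehat S$ with the following property.*

*Let $M$ be any $s$-bit miner, $W$ any log, and $G$ any set of outputs. Suppose that on every $n$-stream of $W$, the output of $M$ lies in $G$ with probability at least $p$. If Algorithm 1 is run on any $n$-stream of $W$, then $M(\widehat S)\in G$ with probability at least $p-\gamma$.*

*Proof.* Apply both propositions with $\gamma/2$, and draw $\widehat S$ from $\mu_{\widehat W}$. With probability at least $1-\gamma/2$, the log $W$ is $\delta$-close to $\widehat W$. In that event, the output of $M$ on $\widehat S$ is within $\gamma/2$ of its output on some distribution over $n$-streams of $W$. ∎

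Often the small miner need not even be known. Suppose that some $s$-bit miner computes a function $\Phi$ of the log with error at most $1/3$, and take $\gamma<1/3$. Whenever $W$ is $\delta$-close to $\widehat W$, the miner's output on $\mu_{\widehat W}$ equals $\Phi(\widehat W)$ with probability at least $2/3$, and equals $\Phi(W)$ with probability more than $1/3$. Hence $\Phi(\widehat W)=\Phi(W)$, and it suffices to run the ordinary batch algorithm on $\widehat W$. Likewise, if some $s$-bit miner estimates a real-valued $\Phi$ within $\eta$, then $|\Phi(\widehat W)-\Phi(W)|\le2\eta$.

**Theorem 2 (Memory needed to separate two logs).** *Consider the task of deciding whether the log is $W$ or $W'$, with error at most $1/3$ on every $n$-stream. If $W'$ is not $\delta$-close to $W$, then $O(\delta^{-3}\log^3N)$ bits suffice. If it is, every $s$-bit miner for the task has $s=\Omega(\delta^{-1/3})$.*

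*Proof.* In the first case the two logs cannot both be consistent, so we output one that is. The second case is Proposition 2 with $\gamma=1/4$. ∎

### 4.2 Miners that ignore frequencies

**Theorem 3 (Dichotomy).** *Let $\Phi$ be any function of the set $L\subseteq V$ of variants that occur in the log. If $\Phi(L)$ depends only on $\Lambda(L)$, it can be computed with error $\gamma$ in $O(\log^3N)$ bits, whatever the overlap. Otherwise, computing it with error $1/3$ requires $\Omega(\sqrt n)$ bits, already on logs with at most $n$ cases.*

*Proof.* Run Algorithm 1 with $\delta=1/2$ and $n=N$. By (ii), $W/F=0$ if and only if $\widehat W/F=0$. So the variants of $W$ and of $\widehat W$ generate the same lattice.

Now suppose $\Lambda(L)=\Lambda(L')$ and $\Phi(L)\ne\Phi(L')$. Passing from $L$ through $L\cup L'$ to $L'$ one variant at a time, we find $F$ and $w$ with $\vec w\in\Lambda(F)$ and $\Phi(F)\ne\Phi(F\cup\{w\})$.

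Take a cube for $w$ from Lemma 1 in Appendix B. Let $X$ consist of $b=\Theta(n)$ copies of its helpers and one more copy of each member of $F$, with at most $n$ cases in all. The variants of $X$ are $F$, and those of $X+E$ are $F\cup\{w\}$. Lemma 2, with $N=n$, gives $\max(s,\log n)^2=\Omega(b)$. ∎

For example, one can discover all linear equations and congruences satisfied by the activity counts of every case, even when a single case is the only exception to a candidate rule. In contrast, a miner of this kind needs polynomial memory as soon as its answer can be changed by reordering the activities of a trace.

### 4.3 A new trace in a stationary stream

The role of the lattice does not depend on hostile interleavings. Let $\pi$ be a distribution with support $F\subset V$, and let $w\in V\setminus F$.

In each of the ticks $1,\dots,T$, where $T\ge n^3$ and $n$ is large, a Poisson number of cases with mean $n$ starts. Their traces are drawn independently from $\pi$. The delays between consecutive events of a case are independent, and equal $d\ge1$ with probability $2^{-d}$. The stream continues until all cases have ended. Here $n$ is the arrival rate, and the typical overlap is $O(n)$.

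Put $N=4nT$. Cases receive distinct uniformly random identifiers, and the events of a tick are listed by identifier. We ignore the event, of probability $e^{-\Omega(nT)}$, that there are more than $N$ cases.

Call this stream $S_0$. The stream $S_m$ has $m=O(n)$ additional cases with trace $w$, independent uniform starting ticks, and the same law of delays.

**Theorem 4 (Detecting a new trace).**

- *(a) If $\vec w\notin\Lambda(F)$, then $O(\log^3N)$ bits distinguish $S_1$ from $S_0$ with error $\gamma$.*
- *(b) If $\vec w\in\Lambda(F)$, every $s$-bit miner distinguishes $S_m$ from $S_0$ with advantage $O\big(s\sqrt{m\log^{|w|}n\,/\,n}\big)$.*
- *(c) In both cases, $O(\log^2N)$ bits distinguish $S_m$ from $S_0$ with error $\gamma$, for some $m=O(n)$.*

The proof is in Appendix D. When $T$ is polynomial in $n$ and memory is polylogarithmic, the number of occurrences needed is therefore either $1$ or $n$ up to polylogarithmic factors.

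## 5 Conclusions and Future Work

For a fixed finite set of variants, one summary captures everything that small memory can reveal about a log under arbitrary interleaving, at polynomial cost. The result is theoretical. We have not implemented the miner, the exponent 9 is not optimized, and the constants may grow very quickly with $V$.

Three questions remain. One is whether $\sqrt n$ in Theorem 3 can always be replaced by $n$. Another is whether a universal summary exists for miners that need to succeed only on random interleavings, of which Theorem 4 settles one task. The third is how the constants depend on the length of the traces.

## References

1. N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* 58, 1999.
2. J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, L. Yang. Streaming symmetric norms via measure concentration. STOC 2017.
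3. V. Braverman, S. Chestnut, D. Woodruff, L. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. PODS 2016.
4. A. Burattin. Streaming process mining. In *Process Mining Handbook*, Springer, 2022.
5. A. Burattin, A. Sperduti, W. van der Aalst. Heuristics Miners for streaming event data. arXiv:1212.6383, 2012.
6. B. Ghazi, P. Kamath, M. Sudan. Communication complexity of permutation-invariant functions. SODA 2016.
7. V. Grolmusz. The BNS lower bound for multi-party protocols is nearly optimal. *Inf. Comput.* 112, 1994.
8. Z. Guan, Y. Huang, P. Yao, Z. Ye. Quantum and classical communication complexity of permutation-invariant functions. arXiv:2401.00454.
9. P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.
10. J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC 2020.
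11. I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity* 8, 1999.
12. Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.
13. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.
14. A. Rao, A. Yehudayoff. Simplified lower bounds on the multiparty communication complexity of disjointness. CCC 2015.
15. A. Sherstov. The multiparty communication complexity of set disjointness. *SIAM J. Comput.* 45, 2016.
16. A. Sherstov. Communication lower bounds using directional derivatives. *J. ACM* 61, 2014.
17. S. van Zelst, B. van Dongen, W. van der Aalst. Event stream-based process discovery using abstract representations. *Knowl. Inf. Syst.* 54, 2018.

## A Error Bounds on the Reconstruction

We prove Proposition 1.

**The true log is consistent.** Fix $F$, a nontrivial class $\kappa$, and a rate with $\rho M\le\beta$, where $M=\|W/F\|$. Call the $M$ cases outside the trivial class *exceptional*. All other cases use only activities of $A(F)$ and have Parikh vectors in $\Lambda(F)$.

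A cell that samples no exceptional case therefore reports the trivial class. A cell that samples exactly one reports the class of that case. By pairwise independence, the probability of reporting $\kappa$ is within $(\rho M)^2\le\beta^2$ of $\rho\,(W/F)(\kappa)$, and it is at most $\beta$.

By Bernstein's inequality, the observed fraction differs from this probability by more than $\beta^2$ with probability at most $2e^{-B\beta^3/3}$. There are $O(J)$ choices of $F,\kappa,\rho$, so a suitable $B$ makes the total failure probability at most $\gamma/3$.

At a given position, the probability that $k_0$ open cases are sampled is at most $\binom n{k_0}\rho_0^{k_0}\le(2e\tau/k_0)^{k_0}$. There are $O(N)$ positions, so a suitable $k_0$ makes overflow have probability at most $\gamma/3$.

Without overflow, $\mathrm{count}(x)$ is the number of sampled cases with trace $x$, because no variant is a prefix of another. This number is $W(x)$ if $n\le\tau$. Otherwise, dividing it by $\rho_0$ gives mean $W(x)$ and variance at most $nW(x)/\tau$. By Chebyshev's inequality, condition 3 fails with probability at most $\gamma/3$.

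**Consistent logs are close.** Let $W$ and $W'$ be consistent. Then (i) holds. For (ii), put $M=\|W/F\|$, $M'=\|W'/F\|$ and $D=\|W'/F-W/F\|$, and assume $M+M'>0$. Choose the rate with $\beta/2<\rho(M+M')\le\beta$. By condition 2, the two counts of each class differ by at most $4\beta^2/\rho$. Hence
$$D\le8\beta|V|(M+M')\le(\delta/4)(2M+D),$$
which gives $D\le\delta M$.

If $n\le\tau$, then $W=W'$. Otherwise $\delta n\ge1$, and condition 3 gives $|\sqrt{W'(x)}-\sqrt{W(x)}|\le\delta\sqrt n/6$. So $|W'(x)-W(x)|\le(\delta n/2)\sqrt{1+W(x)/n}$, which implies (iii). ∎

## B Changes That a Small Miner Cannot See

A *timed trace* is a word whose letters carry increasing rational times. It is an *$F$-trace* if its word lies in $F\cup\{\varepsilon\}$. A *timed log* is a multiset of at most $4N$ timed traces. Empty traces are allowed and stand for unused identifiers. We add and compare timed logs as vectors. The *image* of such a vector is obtained by forgetting the times and the empty traces.

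The *random stream* of a timed log $X$ assigns a fixed block of $\|X\|$ identifiers by a uniformly random bijection. It then lists the events by time, breaking ties by identifier. For timed logs of equal size, $\operatorname{dist}(X,Y)$ is the largest advantage of an $s$-bit miner in distinguishing their random streams. It satisfies the triangle inequality.

A miner is defined on every sequence of events. Intermediate timed logs may therefore have large overlap or contain words outside $V$.

### B.1 Laying out a relation on a cube

For $v\in\{0,1\}^k$, let $\sigma(v)$ be $+1$ if $v$ has an even number of zeros and $-1$ otherwise. Let $\mathbf 1$ be the all-ones vector.

**Lemma 1 (Cube).** *Let $\theta$ be a timed trace with word $w$. Suppose $\vec w+\sum_i\vec y_i=\sum_i\vec y\,'_i$ for two finite lists of members of $F$. Then there are $k\ge2$ and timed traces $\theta_v$, for $v\in\{0,1\}^k$, such that:*

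- *(a) $\theta_{\mathbf 1}=\theta$, and every other $\theta_v$ is an $F$-trace;*
- *(b) each time $t$ that occurs has an owner $i\le k$, and the event of $\theta_v$ at time $t$, or its absence, does not depend on $v_i$;*
- *(c) $E=\sum_v\sigma(v)\theta_v$ has image $w+\sum_iy_i-\sum_iy'_i$.*

We call $H=\sum_{v\ne\mathbf 1}\theta_v$ the *helpers*. Adding $E$ to a timed log preserves its size and its activity totals.

*Proof.* In a large enough cube, put $w$ at $\mathbf 1$, the $y_i$ at other vertices of sign $+1$, and the $y'_i$ at vertices of sign $-1$. Call these distinct vertices *terminals*. By the relation, we can pair each letter occurrence at a positive terminal with an occurrence of the same activity at a negative terminal. Add one new coordinate for each pair, and set all new coordinates of the terminals to $1$.

Join the two terminals of a pair as follows: flip the pair's coordinate, follow a shortest path in the old coordinates, and flip back. This path has odd length at least 3. The interiors of the paths avoid one another and the terminals.

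Let $a$ be the pair's activity, and choose $x=x'ax''\in F$. Such a variant exists because $a$ occurs in some $y'_i$. Put $x$ on every interior vertex of the path. The endpoints of each odd-numbered edge *share* the occurrence of $a$. The endpoints of each even-numbered edge share the letters of $x'$ and $x''$. Put $\varepsilon$ on all remaining vertices of the cube. Every letter at every vertex is now shared with exactly one neighbor.

Give each shared letter its own time, starting with those on odd-numbered edges. The letters of $\theta$ keep their times. The others get fresh times that increase along the word of each terminal. There is no conflict, since no edge of a path joins two terminals. Then give the letters of each $x'$ fresh times before all of these, and the letters of each $x''$ fresh times after all of these, in the correct order. This proves (a).

Each time occurs at exactly the two endpoints of one edge. Taking the direction of that edge as its owner proves (b). The interior words of a path cancel in consecutive pairs, which proves (c). ∎

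The dimension and the number of times are bounded independently of the times of $\theta$. If $\theta$ has integer times, all fresh times can be taken to be integers within a constant distance of its time interval.

To see why several owners are needed, let the activities be the edges of a 3-cube. Let each of its eight vertices be the variant formed by its three edges. Each variant lies in the lattice of the other seven. Yet whenever its events are split between two parties, one party sees two edges and recognizes it.

### B.2 Exchanging the two sides of a relation

In the *number-on-the-forehead* model, $k$ players with shared randomness communicate by broadcast. The input is a Boolean matrix with $k$ columns, and player $i$ sees every column except the $i$th. We use the following discrepancy bound, stated for protocols.

**Theorem (Sherstov [15]; see also [14]).** *Let $Y_1,\dots,Y_d$ be independent and uniform among the $R\times k$ Boolean matrices in which exactly one row begins with $k-1$ ones. Let $\zeta_i\in\{0,1\}$ be the number of all-ones rows of $Y_i$. If a randomized protocol on these matrices communicates $Q$ bits and outputs a bit $\Pi$, then*
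$$\big|\mathbb E\big[(-1)^{\zeta_1+\dots+\zeta_d}\,\Pi\big]\big|\le2^Q\big(2^{k-1}/\sqrt R\big)^d.$$

**Lemma 2 (Exchange).** *For a cube as in Lemma 1 and integers $m,b\ge1$, if $X\ge mbH$ then $\operatorname{dist}(X,X+mE)=O(s^2/b)$. The constant depends only on $k$ and the number of times in the cube.*

The proof adapts the directional-derivative argument of [16]. We give it in full because we need it for small advantages.

*Proof.* Fix a miner that accepts or rejects. For $0\le j\le b$, let $\psi(j)$ be its acceptance probability on $X+jmE$. We must bound $|\psi(1)-\psi(0)|$. Write $\nabla_g\psi(j)=\psi(j+g)-\psi(j)$, and put $R=4^{k+6}$.

*Step 1: high differences of $\psi$ are small.* Let $j,g_1,\dots,g_d$ be nonnegative integers with $j+(R+1)\sum g_i\le b$. Given $Y_1,\dots,Y_d$, each row $v$ of $Y_i$ creates $mg_i$ cases with timed trace $\theta_v$. Let $m\nu(v)$ be the number of cases created by rows equal to $v$. In particular, $\nu(\mathbf 1)=\sum g_i\zeta_i$.

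As in [7], player $i$ announces $\nu(v)+\nu(v')$ for each edge $vv'$ of direction $i$. This takes $O(\log b)=O(s)$ bits in total. The announcements determine $\nu_0=\nu-\nu(\mathbf 1)\sigma$, which is the unique vector with these edge sums that vanishes at $\mathbf 1$.

The entries of $\nu_0$ are at most $(R+1)\sum g_i$. Hence
$$Z=X+jmE-m\sum_v\nu_0(v)\theta_v$$
is nonnegative, and it is known to every player. Together with the created cases it forms $X+(j+\sum g_i\zeta_i)mE$.

The players assign identifiers using shared randomness. By (b), the owner of a time knows all events at that time. Times without an owner involve only $Z$. So the players can simulate the miner by broadcasting its state and position after each owned time.

The total cost is $Q=O(s)$, independently of $d$, and the protocol accepts with probability $\psi(j+\sum g_i\zeta_i)$. The $\zeta_i$ are independent uniform bits, so Sherstov's theorem gives
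$$|\nabla_{g_1}\cdots\nabla_{g_d}\psi(j)|\le2^Q(2^k/\sqrt R)^d=2^Q64^{-d}=:\eta.\tag{1}$$

*Step 2: $\psi$ is close to a polynomial.* Take $d=Q+\lceil\log b\rceil+1=O(s)$ and $G=\lfloor b/((R+3)d)\rfloor$. If $G<4d$, then $b=O(s^2)$ and the lemma is trivial. Assume $G\ge4d$.

Define $U\psi(j)=G^{-1}\sum_{g=0}^{G-1}\psi(j+g)$. Then $U-I$ is an average of the operators $\nabla_g$, and $\nabla_1U=\nabla_G/G$. Expand
$$I=\sum_{i=0}^{2d}\binom{2d}{i}U^i(I-U)^{2d-i},$$
and let $\tilde\psi$ be the result of applying the terms with $i\ge d$ to $\psi$.

Each term with $i<d$ has a factor $(I-U)^d$, and each term with $i\ge d$ has a factor $U^d$. In both cases the remaining factor is a combination of shifts by at most $dG$, with total absolute weight at most $2^d$. Therefore (1) gives, for $0\le j\le dG$,
$$|\psi(j)-\tilde\psi(j)|\le8^d\eta,\qquad|\nabla_1^d\tilde\psi(j)|\le8^d\eta/G^d.$$

Let $P$ be the polynomial of degree less than $d$ that agrees with $\tilde\psi$ at $0,\dots,d-1$. Newton's formula bounds $|\tilde\psi(j)-P(j)|$ by $\binom jd\,8^d\eta/G^d\le(8e)^d\eta$. Hence
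$$|\psi(j)-P(j)|\le2\cdot22^d\eta\le1/b\qquad(j=0,\dots,dG).$$

*Step 3: Markov's inequality, as in [13].* Let $K$ be the maximum of $|P|$ on the real interval $[0,dG]$. Markov's inequality gives $|P'|\le2dK/G\le K/2$ there. Since $|P|\le2$ at the integers, $K\le2+K/4$, so $K<3$. Thus $|\psi(1)-\psi(0)|\le6d/G+2/b=O(s^2/b)$. ∎

### B.3 Replacing a trace within its class

**Lemma 3 (Replacement).** *Let $\theta$ be a timed trace, and let $w'$ be a word in the same $F$-class as its word. There are a timed trace $\theta'$ with word $w'$, a multiset $H$ of $F$-traces, and an integer vector $f$ with $-H\le f\le H$, such that adding $\theta'-\theta+f$ preserves size and activity totals. Moreover, for each $\gamma>0$ there is a constant $C$ such that, for all $m\ge1$,*
$$X\ge m\theta+Cs^3mH\quad\Longrightarrow\quad\operatorname{dist}\big(X,\;X+m(\theta'-\theta+f)\big)\le\gamma.$$

*Proof.* The two words are $uv$ and $u'v$, where $u,u'$ are over $A(F)$ and $\vec u-\vec u'\in\Lambda(F)$. Build a word $y$ as follows. For each letter $a$ of $u$, append a member of $F$ containing $a$, with one occurrence of $a$ deleted. Then both $uy$ and $u'y$ have Parikh vectors in $\Lambda(F)$.

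Choose a time $t^*$ that separates $u$ from $v$ in $\theta$. Give $u'$ times before $t^*$, and give $y$ times after $t^*$. This defines timed traces $\theta'=u'v$, $\alpha=uy$ and $\alpha'=u'y$.

Take cubes for $\alpha$ and $\alpha'$, with signed sums $E$ and $E'$. Let $H$ be the sum of their helpers, and put $f=(E'-\alpha')-(E-\alpha)$. For an integer $h=\Theta(s)$ chosen below, consider
$$\begin{aligned}X_1&=X+m\big((h-1)E+hE'\big),\\X_2&=X_1+m(\theta'-\theta+\alpha-\alpha'),\\X_3&=X_2-m\big(hE+(h-1)E'\big)=X+m(\theta'-\theta+f).\end{aligned}$$
Every step preserves size and activity totals. By Lemma 2, both $\operatorname{dist}(X,X_1)$ and $\operatorname{dist}(X_3,X_2)$ are $O(h/(Cs))$ when $C$ is large.

For the middle step we use the standard argument for indexing [11]. The timed log $X_1$ contains $m\theta+m(h-1)\alpha+mh\alpha'$. Keep its other cases fixed, and replace these by $2h$ groups of $m$ cases each.

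Choose a uniform string $\zeta\in\{0,1\}^{2h}$ with exactly $h$ ones, and an independent uniform index $i$. Group $j$ receives the prefix $u$ if $\zeta_j=0$, and $u'$ otherwise. Group $i$ receives the suffix $v$, and all other groups receive $y$. The result is $X_1$ if $\zeta_i=0$, and $X_2$ if $\zeta_i=1$.

Let $\omega$ consist of the identifier assignment and the miner's random string. The miner's state $M$ at time $t^*$ is a function of $(\zeta,\omega)$, and its position at that time is fixed. Its output is a function of $(M,i,\omega)$. By subadditivity of entropy,
$$\mathrm I(\zeta_i;M,i,\omega)\le1-\frac{\mathrm H(\zeta\mid M,\omega)}{2h}\le\frac{s+\log(2h+1)}{2h}.$$
Pinsker's inequality gives $\operatorname{dist}(X_1,X_2)\le\gamma/3$ when $h$ is a large enough multiple of $s$. Finally, choose $C$ so that the other two steps cost at most $\gamma/3$ each. ∎

## C Close Logs Are Indistinguishable

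We prove Proposition 2. List the variants occurring in $W$ as $x_1,\dots,x_r$, with frequencies $n_1\ge\dots\ge n_r$. Put $F_j=\{x_1,\dots,x_j\}$, and call an $F_j$-class a *$j$-class*.

If some positive multiple of $\vec x_j$ lies in $\Lambda(F_{j-1})$, let $q_j$ be the least such multiplier. In that case fix a *relation* $\varphi_j$: an integer vector supported on $F_j$, with zero activity totals and coefficient $q_j$ on $x_j$. It has both positive and negative entries, so Lemma 1 gives cubes of $F_j$-traces with images $\varphi_j$ and $-\varphi_j$.

All these choices depend only on the list $x_1,\dots,x_r$. There are finitely many lists, so the constants below are uniform in $W$.

### C.1 One batch

We first ignore the bound on the overlap.

**Lemma 4.** *Every log $W$ has a timed log $X(W)$, with image $W$ and size $2\|W\|$, with the following property. For each $\gamma>0$ there is $c_1>0$ such that, if $W'$ satisfies (i) and (ii) with $\delta\le c_1/s^3$, then some timed log $X'$ of the same size has image $W'$ and $\operatorname{dist}(X(W),X')\le\gamma$.*

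*Proof.* We first fix a finite stock of moves. Call a timed trace *standard* if its times are $1,2,\dots$. Let $\Theta_r$ be the set of standard traces with words in $V\cup\{\varepsilon\}$. For $j=r,\dots,1$, the *moves of level $j$* use $F=F_j$ and are:

- a replacement from Lemma 3, for each $\theta\in\Theta_j$ and each $w'\in V\cup\{\varepsilon\}$ in the same $j$-class;
- exchanges from Lemma 2 for $\varphi_j$ and $-\varphi_j$, if $\varphi_j$ exists.

Let $H_j$ be the sum of the helpers of these moves. Let $\Theta_{j-1}$ consist of $\Theta_j$, the members of $H_j$, and all timed traces that these moves add. All these sets have constant size, and their words lie in $V\cup\{\varepsilon\}$.

The timed log $X(W)$ contains a *reserve* $\lfloor n_j/K\rfloor H_j$ for each $j$. All its other cases are standard, and it has $\|W\|$ empty traces in total. The variant $x_i$ occurs only in reserves $j\ge i$. So for a large constant $K$, the reserves use at most half of the copies of each $x_i$, and at most half of the empty traces.

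Pad $W'$ with empty traces to size $2\|W\|$. This is possible by (ii) with $F=\emptyset$. We transform $X(W)$ in stages $j=r,\dots,1$, maintaining the following at the start of stage $j$:

1. The current timed log has the activity totals of $W'$, and the same number of cases as $W'$ in each $j$-class.
2. Reserves $1,\dots,j$ are untouched, and all other cases lie in $\Theta_j$.
3. Each earlier stage $i>j$ changed $O(\delta n_i)$ cases.

These hold at the start, because $W/F_r=0$ and hence $W'/F_r=0$.

Consider stage $j$. We have $\|W/F_{j-1}\|\le rn_j$. By (ii) and property 3, the current counts of the $(j-1)$-classes differ from those of $W'$ by $O(\delta n_j)$ in total. This includes the trivial class, since the sizes are equal.

From each $(j-1)$-class with a surplus, select that many cases outside reserves $1,\dots,j$. This is clearly possible if the class does not meet those reserves. If it does, it contains $\varepsilon$ or some $x_i$ with $i\le j$. At least $n_j/2-O(\delta n_j)$ standard copies of that word remain outside the reserves, which is enough.

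By property 1, we can assign each selected case to a $(j-1)$-class with a deficit inside the same $j$-class, so that all deficits are filled. Choose a word of $W'$ in each such class. Group the selected cases by timed trace and target word, and apply Lemma 3 once to each group.

There is a constant number of groups, each of size $m=O(\delta n_j)$. If any group is nonempty, then $n_j=\Omega(1/\delta)$, so the rounding in the reserve is harmless. For small $c_1$, reserve $j$ therefore supplies the $O(s^3m)$ copies of the helpers needed, and it absorbs the terms $mf$.

The remaining discrepancy between $(j-1)$-classes comes only from the terms $mf$. These involve $x_1,\dots,x_j$ and $\varepsilon$, and all of these words except possibly $x_j$ are in the trivial class. The discrepancy therefore consists of $\lambda$ cases moved from the trivial class to the class of $x_j$, for an integer $\lambda$ with $|\lambda|=O(\delta n_j)$.

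The activity totals still agree with those of $W'$. Reducing them modulo $\Lambda(F_{j-1})$ gives $\lambda\vec x_j\in\Lambda(F_{j-1})$. So either $\lambda=0$, or $q_j$ exists and divides $\lambda$. In the latter case, one application of Lemma 2 with multiplicity $|\lambda|/q_j$, again using reserve $j$, removes the discrepancy. The three properties now hold for $j-1$.

The $0$-classes are single words, so the final image is $W'$. We used a constant number of applications of Lemmas 2 and 3. For small $c_1$, their distances sum to at most $\gamma$. ∎

### C.2 Long streams with bounded overlap

If $\delta n<1$, then (iii) forces $W'=W$, and $\mu_W$ may play the cases one at a time. Assume $\delta n\ge1$. Since $c_0$ is small, $n$ is then large. Put $g=L\lfloor\delta n\rfloor$, where $L$ is a large integer constant.

**Splitting the difference.** Call $x_j$ *heavy* if $n_j\ge n$. By (iii), the vector $\Delta=W'-W$ has entries $O(\delta\sqrt{nn_j})$ on heavy variants and $O(\delta n)$ elsewhere.

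Go through the heavy variants that have a relation, in decreasing order of $j$. At $x_j$, divide the current entry by $gq_j$, round toward zero to an integer $\lambda_j$, and subtract $\lambda_jg\varphi_j$. Since $n_j$ increases along the way, induction gives $|\lambda_j|g=O(\delta\sqrt{nn_j})$, with a constant independent of $L$. With $B_j=\lfloor n_j/n\rfloor$, this says
$$|\lambda_j|=O\big(\sqrt{B_j}/L\big).\tag{2}$$

The remainder $\Delta^\circ=\Delta-\sum_j\lambda_jg\varphi_j$ has zero activity totals and agrees with $\Delta$ off the heavy variants. Its entries are $O(g)$, except possibly on heavy variants without a relation. Those variants have linearly independent Parikh vectors, so the zero totals force their entries to be $O(g)$ as well. Hence $\|\Delta^\circ\|=O(L\delta n)$.

**The first batch.** Put $h=\lfloor n/(2|V|)\rfloor$ and $W^\circ(x)=\min(W(x),h)$. Then $W^\circ+\Delta^\circ$ is nonnegative. Indeed, it equals $W'(x)$ when $W(x)\le h$, and $h\ge\|\Delta^\circ\|$ for small $c_0$.

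The pair $W^\circ$, $W^\circ+\Delta^\circ$ satisfies (i), and it satisfies (ii) with parameter $O(L\delta)$. To check (ii), fix $F$.

- If some $x$ with $W(x)>h$ is in a nontrivial class, then $\|W^\circ/F\|\ge h$, and the bound on $\|\Delta^\circ\|$ suffices.
- Otherwise, $W^\circ/F=W/F$ and $\Delta^\circ/F=\Delta/F$, so (ii) is inherited.

For small $c_0$, Lemma 4 gives a timed log $X'$ with image $W^\circ+\Delta^\circ$ and $\operatorname{dist}(X(W^\circ),X')\le\gamma/2$. Both timed logs have size $2\|W^\circ\|\le n$.

**The other batches.** For each heavy $x_j$ with a relation, take a cube with signed sum $E_j$ of image $\varphi_j$. A *batch of type 0* has $\lfloor n/K'\rfloor$ copies of each trace $\theta_v$ of this cube, where $K'$ is a large constant. A *batch of type 1* is obtained by adding $gE_j$. The two types have the same size, which is at most $n$, and the same number of events. By Lemma 2, their distance is $O(K'L\delta s^2)$, which is at most $1/2$ for small $c_0$.

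The distribution $\mu_W$ plays the following in sequence:

1. the random stream of $X(W^\circ)$;
2. for each such $j$, the random streams of $2B_j$ batches, of which a uniformly random set of $B_j$ have type 1;
3. the remaining cases of $W$, one at a time.

Every batch has its own fixed block of identifiers. For large $K'$, item 2 uses at most $n_i/2$ copies of each heavy $x_i$, and no other variants. Item 1 uses at most $n/2\le n_i/2$ copies of each heavy $x_i$. So item 3 is well defined. The three items need at most $2N$, $N$ and $N$ identifiers, and the overlap is at most $n$.

For $W'$, replace $X(W^\circ)$ by $X'$, and use $B_j+\lambda_j$ batches of type 1 among the $2B_j$. By (2), we have $|\lambda_j|\le B_j/2$ for large $L$. The result is an $n$-stream of $W'$.

**Comparing the two streams.** Fix the miner's random string. Its action on one batch, from any starting state, is itself an $s$-bit miner. Replacing the first batch thus costs at most $\gamma/2$.

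Now fix $j$, and write $B=B_j$. For each batch and starting state, the two laws of the next state are within total variation $1/2$. They can therefore be written as $\frac12P_*+\frac12P_0$ and $\frac12P_*+\frac12P_1$ for some distributions $P_*,P_0,P_1$. So the miner can be simulated by an observer who is told the type of each batch independently with probability $1/2$, and is told nothing else about the types.

Suppose that $t$ of the $2B$ batches have type 1. The numbers of revealed batches of the two types are independent, with laws $\mathrm{Bin}(t,\frac12)$ and $\mathrm{Bin}(2B-t,\frac12)$. Given these numbers, their positions are uniform, whatever the value of $t$.

The total variation distance between $\mathrm{Bin}(t,\frac12)$ and $\mathrm{Bin}(t+1,\frac12)$ is at most $1/\sqrt t$. By (2), changing $t$ from $B$ to $B+\lambda_j$ therefore costs $O(|\lambda_j|/\sqrt B)=O(1/L)$.

Choose $L$ so that these costs sum to at most $\gamma/2$ over all $j$. Then choose $c_0$ small enough for the preceding steps. This proves Proposition 2. ∎

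## D Stationary Streams

We prove Theorem 4.

**(a)** Compute the lattice of the log as in Theorem 3, and test whether it is contained in $\Lambda(F)$.

**(c)** The number of cases of $S_0$ open during a tick is Poisson with mean $O(n)$. With probability at least $1-\gamma/3$, the overlap is therefore $O(n+\log N)$ throughout. Use the case table alone, with a rate $\Theta(1/n)$ and $O(\log N)$ entries. As in Appendix A, it overflows with probability at most $\gamma/3$. By Chebyshev's inequality, it samples one of the $m$ new cases except with probability $O(n/m)$. Report a change when the trace $w$ is seen.

**(b)** Put $\xi=m\log^{|w|}n\,/\,n$. We may assume $\xi\le1$, so $m\le n$.

Let $\theta^1,\dots,\theta^m$ be the timed traces of the new cases, and let $D_i$ be the duration of $\theta^i$. Any particular sequence of delays with sum $D$ has probability $2^{-D}$, and there are at most $(D+1)^{|w|-1}$ such sequences. Consequently
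$$\Pr[D_i>\log n]+\frac1n\,\mathbb E\big[2^{D_i};\,D_i\le\log n\big]=O(\xi/m).\tag{3}$$

Using one fixed relation for $w$, take a cube for each $\theta^i$. Its times are integers within a constant distance of the time interval of $\theta^i$. Call the draw *good* if every $D_i\le\log n$ and the cubes occupy disjoint intervals inside $[1,T]$. By (3) and $T\ge n^3$, the draw fails to be good with probability $O(\xi+m^2\log n/T)=O(\xi)$.

Fix a good draw. Let $X$ be the timed log of $S_0$, padded with empty traces to size $4N$. Its counts of nonempty timed traces are independent Poisson variables. A timed trace with word $x$ and duration $D$ that starts in $[1,T]$ has mean count $n\pi(x)2^{-D}$. Each nonempty helper of cube $i$ therefore has mean count at least some $\lambda_i=\Theta(n2^{-D_i})$. Put $\Sigma=\sum_i1/\lambda_i$. We may assume that $\Sigma$ is below a small constant, since otherwise the bound obtained below is trivial.

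Write the signed sum of cube $i$ as $E_i=\theta^i-\varepsilon+f_i$, where $\varepsilon$ denotes the empty timed trace. Put $X'=X-\sum_if_i$. The timed log of $S_m$ is then $X'+\sum_iE_i$.

First compare $X'+\sum_iE_i$ with $X'$. By Chebyshev's inequality, except with probability $O(\Sigma)$, the vector $X'$ is nonnegative and contains $\Omega(\lambda_i)$ copies of the helpers of cube $i$, for every $i$. Different cubes share only empty traces, and these are plentiful. Applying Lemma 2 to the cubes in turn gives distance $O(s^2\Sigma)$.

Next compare the laws of $X'$ and $X$. Each cube shifts a constant number of Poisson counts by a constant. Shifting a Poisson variable of mean $\lambda$ up by one gives $\chi^2$-divergence $1/\lambda$. So any constant shift gives squared Hellinger distance $O(1/\lambda)$. Squared Hellinger distance is subadditive over independent coordinates, so the total variation distance is $O(\sqrt\Sigma)$.

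For a good draw, the advantage is thus at most $\min\{1,O(s^2\Sigma+\sqrt\Sigma)\}=O(s\sqrt\Sigma)$. By (3), the expectation of $\Sigma$ over good draws is $O(\xi)$. Jensen's inequality gives total advantage $O(s\sqrt\xi)$, as claimed. ∎
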